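\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1:}\ }
\newcommand{\done}{\hspace*{\fill}\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Second-Order Asymptotics of Conversions of Distributions and Pure Entangled States under Limited Erasure and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumagai and Hayashi expressed the second-order rate of conversion between two i.i.d.\ distributions, and between the corresponding pure entangled states, by the Rayleigh-normal distribution. We extend their theorem in two respects. First, the sources need only have asymptotically normal surprisals, with positive entropy rates and with variances not both zero. This admits Markov chains. Second, the conversion obeys a budget of $k_n$ bits, which limits the erasure in a deterministic conversion and the classical communication in an LOCC conversion. We allow $k_n/\sqrt n$ to have any limit in $(0,\infty]$, and for i.i.d.\ sources also the limit $0$, provided that $k_n\to\infty$. Below a threshold fidelity we determine the second-order rate, which is the same for both kinds of conversion. Above the threshold the first-order rate drops, and we determine it. The rates are given by a concave maximization, which we solve when the variance-to-entropy ratio of the target is zero or at least that of the source. For i.i.d.\ states it follows that, apart from two exceptional cases, the Rayleigh-normal rate is attained if and only if $k_n/\sqrt n\to\infty$. We also obtain the exact constant in the communication cost of entanglement dilution.
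\end{abstract}

\begin{IEEEkeywords}
Random number conversion, LOCC conversion, Second-order asymptotics, Communication cost, Rayleigh-normal distribution.
\end{IEEEkeywords}

\section{Introduction}

Let $P$ and $Q$ be distributions on finite sets, with entropies $H_P,H_Q>0$ and surprisal variances $V_P>0$ and $V_Q$. Let $L_n$ be the largest number of copies of $Q$ obtainable from $P^n$ with fidelity $\tau\in(0,1)$. Kumagai and Hayashi \cite[Theorem 13]{KH17} proved that
\begin{equation}
L_n=\frac{H_P}{H_Q}n+\frac{\sqrt{V_P}}{H_Q}Z_C^{-1}(1-\tau^2)\sqrt n+o(\sqrt n),
\qquad C:=\frac{H_PV_Q}{H_QV_P},
\label{KH}
\end{equation}
together with a companion formula for $V_P=0<V_Q$. Here $Z_v$ is their Rayleigh-normal distribution function. The expansion holds for deterministic maps and for majorization. The latter is equivalent to the conversion of pure states by local operations and classical communication (LOCC).

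This theorem assumes independent copies, and it lets the conversion erase or communicate any number of bits. Our main result, Theorem~\ref{main}, removes both limitations and contains (\ref{KH}) as a special case. We describe it from the viewpoints of three fields.

\subsection{Contribution to Probability Theory}

The function $Z_v$ measures how well one normal variable approximates another when it may be moved downward by any distance. We confine the distance to a window $[0,\gamma]$ and allow an independent non-negative variable to be added to the target. This defines functions $Z_{v,\gamma}$ with $Z_{v,\infty}=Z_v$. We compute them for $v=0$ and $v\ge1$. For $0<v<1$ and finite $\gamma$ we have no closed form, but we prove the strict monotonicity needed to define a second-order rate. For $v>1$ and finite $\gamma$, the fidelity of the approximation never exceeds a threshold $T(v,\gamma)<1$, wherever the target is placed.

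\subsection{Contribution to Conventional Information Theory}

We consider maps that are at most $2^k$-to-one, that is, injections followed by the erasure of $k$ bits. Besides the desired random number, such a map may output a residue independent of it. Suppose that $V_P>0$ and $k_n/\sqrt{nV_P}\to\gamma>0$. We show that (\ref{KH}) holds with $Z_{C,\gamma}$ in place of $Z_C$ when $\tau<T(C,\gamma)$. When $\tau>T(C,\gamma)$, the first-order rate is smaller than $H_P/H_Q$ and depends on $\tau$. The case $V_P=0<V_Q$ is solved as well.

The proof rests on finite-length bounds for arbitrary distributions, and for $\gamma>0$ it needs only a central limit theorem for the two surprisals. With $\gamma=\infty$, this gives the extension to irreducible finite Markov chains, a problem left open in \cite[Section VI]{KH17}.

The expansion (\ref{KH}) has previously been adapted to restricted storage \cite{KH17b}, to thermodynamics \cite{CTK18}, to moderate deviations \cite{CTK19}, and to the trace distance and large deviations \cite{LCRTK24}. These works do not limit communication. For correlated sources, conditions for conversion with vanishing error are given in \cite{AW12,JWO17}, and the second-order rate from a Markov chain to a uniform target is given in \cite{HW16}.

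\subsection{Contribution to Quantum Information Theory}

The same formulas hold for LOCC conversions of pure states that use $k_n$ bits of two-way communication.

Lo and Popescu \cite{LP99} showed that $O(\sqrt n)$ bits suffice for entanglement dilution. Harrow and Lo \cite{HL04} and Hayden and Winter \cite{HW03} proved lower bounds of this order, leaving a gap of a constant factor, and Fortescue and Lo \cite{FL05} gave bounds for partially entangled initial states. Coudron and Harrow \cite{CH19} bounded the quantum communication cost of a general conversion, up to constant factors and a change of the error, by a transport distance between surprisals. We borrow from them the idea of moving the surprisal by a bounded distance.

For zero communication, George and Chitambar \cite{GC24} expressed the optimal fidelity as a maximum over a discarded state, and this is the origin of our residue. Ao, Philip and Streltsov \cite{APS26} recently deduced the rate at vanishing error. It is $\min\{H_P/H_Q,V_P/V_Q\}$ if a lattice condition holds, and zero otherwise. They asked how much communication overcomes the variance constraint, and how much overcomes the lattice constraint.

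For i.i.d.\ states, we obtain three consequences in Section~\ref{sec:quantum}. Unless $C\in\{0,1\}$, the rate (\ref{KH}) is attained exactly when $k_n/\sqrt n\to\infty$. At vanishing error, the same condition is necessary and sufficient to remove the variance constraint, while any $k_n\to\infty$ removes the lattice constraint. Finally, if $V_Q>0$, dilution into $n$ copies with fidelity $\tau$ costs
\[
2\sqrt{nV_Q}\,\Phi^{-1}\Big(\frac{1+\tau^2}{2}\Big)+O(\log n)
\]
bits, where $\Phi$ is the standard normal distribution function.

\subsection{Outline of This Paper}

Section~\ref{sec:family} defines $Z_{v,\gamma}$ and states its properties, whose proofs are in the Appendix. Section~\ref{sec:finite} formulates the two conversions and proves the finite-length bounds. Section~\ref{sec:asym} proves the main theorem, and Section~\ref{sec:quantum} draws the consequences for entanglement. Section~\ref{sec:conclusion} concludes.

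\section{Windowed Rayleigh-Normal Function}\label{sec:family}

\subsection{Introduction of Windowed Rayleigh-Normal Function}

We write $\Phi_{\mu,v}$ and $\phi_{\mu,v}$ for the distribution function and the density of $N(\mu,v)$, and omit the subscripts for $N(0,1)$. The law $N(0,0)$ is the point mass at $0$, and $\log$ has base $2$.

For real random variables $X,Y$ with laws $\alpha,\beta$, let $\cF(X,Y):=\int\sqrt{d\alpha\,d\beta}$ and $d(X,Y):=\sup_B|\alpha(B)-\beta(B)|$. We use four standard facts.
\begin{itemize}
\item[(F1)] $\cF$ does not decrease when one Markov kernel is applied to both variables.
\item[(F2)] $|\cF(X,Y)-\cF(\tilde X,Y)|\le d(X,\tilde X)^{1/2}$.
\item[(F3)] $\cF(X,Y)^2\le\E[1/g(X)]\,\E[g(Y)]$ for every measurable $g>0$. Equality requires $d\alpha$ to be proportional to $g^2d\beta$.
\item[(F4)] $\cF$ is jointly upper semicontinuous under weak convergence on a Polish space \cite{EH14}.
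\end{itemize}
Facts (F2) and (F3) follow from the Schwarz inequality, the former after splitting off the common part of the two laws.

For a non-empty closed interval $\cI\subset\R$, put
\begin{align}
G_{\cI}(X,Y)&:=\sup\{\cF(X',Y)\mid X-X'\in\cI\text{ almost surely}\},\\
\Lambda_{\cI}(X,Y)&:=\sup\{G_{\cI}(X,Y+J)\mid J\ge0\text{ is independent of }Y\}.
\end{align}
The first supremum runs over all real variables $X'$ coupled with $X$. An interval $[a,\infty]$ is read as $[a,\infty)$. Both quantities depend only on the two laws and increase with $\cI$. For $c>0$ and real $a,b$, the substitution $X'\mapsto cX'+b$ gives
\begin{equation}
G_{c\cI+a-b}(cX+a,cY+b)=G_{\cI}(X,Y),\quad\text{and likewise for }\Lambda.
\label{affine}
\end{equation}
Applying (F1) to the indicator of $(c,\infty)$, for any real $c$, gives
\begin{equation}
\Lambda_{[-t,\infty)}(X,Y)\le\sqrt{\Pr[X+t>c]}+\sqrt{\Pr[Y\le c]}.
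\label{tail}
\end{equation}
If $X$ is a constant $m$, the Schwarz inequality shows that it is optimal to give $X'$ the law of $Y+J$ conditioned on $m-\cI$. Hence
\begin{equation}
\Lambda_{\cI}(m,Y)^2=\sup_{j\ge0}\Pr[m-j-Y\in\cI].
\label{flat}
\end{equation}

\begin{df}
Let $\Theta_{X,Y}(\mu,\gamma):=\Lambda_{[0,\gamma]}(X,Y+\mu)$ for $\mu\in\R$ and $\gamma\in[0,\infty]$. When $X\sim N(0,1)$ and $Y\sim N(0,v)$, we denote this function by $\Theta_v$. The windowed Rayleigh-normal function and its threshold are
\begin{equation}
Z_{v,\gamma}(\mu):=1-\Theta_v(\mu,\gamma)^2,\qquad T(v,\gamma):=\sup_{\mu\in\R}\Theta_v(\mu,\gamma).
\end{equation}
\end{df}

The function $\Theta_{X,Y}$ is non-increasing in $\mu$, because $J$ can absorb an upward shift. By the quantile coupling, the distribution functions $A$ of the variables $X'$ admitted in $\Theta_v$ are exactly those with
\begin{equation}
\Phi(x)\le A(x)\le\Phi(x+\gamma)\qquad(x\in\R).
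\label{tube}
\end{equation}
Thus $\Theta_v$ is the value of a concave maximization over $A$ and the law of $J$. The definition of $Z_v$ in \cite{KH17} has $J=0$ and lacks the upper constraint in (\ref{tube}).

\subsection{Properties of Windowed Rayleigh-Normal Function}

The first two lemmas are proved in Appendix~\ref{app:cont}.

\begin{lem}\label{stab}
Suppose that there are couplings with $\Pr[|X-\tilde X|>d_1]\le\epsilon_1$ and $\Pr[|Y-\tilde Y|>d_2]\le\epsilon_2$. Let $\cI'$ be $\cI$ extended by $d_1+d_2$ at both ends. Then
\[
G_{\cI}(X,Y)\le G_{\cI'}(\tilde X,\tilde Y)+\sqrt{\epsilon_1}+\sqrt{\epsilon_2},
\]
and the same holds for $\Lambda$.
\end{lem}

\begin{lem}\label{cont}
Suppose that one of $X,Y$ has a density, and that the other has a density or equals $0$. Then $\Theta_{X,Y}$ extends continuously to $[-\infty,\infty]\times[0,\infty]$ and vanishes at $\mu=\infty$. For finite $\mu$ and $\gamma$, the supremum over $(X',J)$ is attained.
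\end{lem}

To state the explicit form, we use the function
\[
I_{\mu,v}(x):=\int_{-\infty}^x\sqrt{\phi(y)\phi_{\mu,v}(y)}\,dy
=\sqrt{\frac{2\sqrt v}{1+v}}\,e^{-\frac{\mu^2}{4(1+v)}}\,\Phi_{\frac{\mu}{1+v},\frac{2v}{1+v}}(x)
\]
from \cite{KH17}. The following theorem is proved in Appendix~\ref{app:form}.

\begin{thm}\label{form}
(i) If $\gamma=\infty$ or $v\in\{0,1\}$, then $Z_{v,\gamma}=Z_v$.

(ii) Let $v>1$, $\gamma<\infty$ and $\mu\ge-\gamma/2$. For $0<\lambda\le\lambda^*:=\sqrt v\,e^{\mu^2/(2(v-1))}$, let $a$ be the smaller root of $\phi(a+\gamma)=\lambda\phi_{\mu,v}(a)$, and let $b$ be the larger root of $\phi(b)=\lambda\phi_{\mu,v}(b)$. Exactly one such $\lambda$ satisfies
\begin{equation}
\Phi(b)-\Phi(a+\gamma)=\lambda\big(\Phi_{\mu,v}(b)-\Phi_{\mu,v}(a)\big),
\label{root}
\end{equation}
and for this $\lambda$,
\begin{equation}
\Theta_v(\mu,\gamma)=I_{\mu+\gamma,v}(a+\gamma)+\sqrt\lambda\big(\Phi_{\mu,v}(b)-\Phi_{\mu,v}(a)\big)+I_{\mu,v}(\infty)-I_{\mu,v}(b).
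\label{explicit}
\end{equation}
For $\mu\le-\gamma/2$, we have $\Theta_v(\mu,\gamma)=\Theta_v(-\gamma/2,\gamma)=T(v,\gamma)$.
\end{thm}

The equations for $a$ and $b$ become quadratic after taking logarithms. For $\gamma=0$ we get $\lambda=\lambda^*$ and $a=b$, so that
\begin{equation}
\Theta_v(\mu,0)=\sqrt{\frac{2\sqrt v}{1+v}}\,\exp\Big(-\frac{\max\{\mu,0\}^2}{4(1+v)}\Big)\qquad(v\ge1).
\label{zero}
\end{equation}
The prefactor also occurs in the study of local unitary conversions in \cite{IKH15}. The next two propositions are proved in Appendix~\ref{app:prop}.

\begin{prp}\label{strict}
If $v\notin\{0,1\}$ and $\gamma<\infty$, then $Z_{v,\gamma}(\mu)>Z_v(\mu)$ for every $\mu\in\R$. If $v<1$, then $Z_{v,\gamma}(\mu)\le\Phi(\mu/\sqrt{1-v})$ for every $\gamma$.
\end{prp}

\begin{prp}\label{inverse}
We have $T(v,\gamma)=1$ if $v\le1$ or $\gamma=\infty$. For finite $\gamma$, the function $T(\cdot,\gamma)$ is continuous and strictly decreasing on $[1,\infty)$. For all $v,\gamma$ and $0<\tau<T(v,\gamma)$, the equation $\Theta_v(\mu,\gamma)=\tau$ has exactly one real solution $\mu$, which we denote by $Z_{v,\gamma}^{-1}(1-\tau^2)$.
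\end{prp}

\section{Conversions with a Budget: Non-Asymptotic Setting}\label{sec:finite}

Let $P$ and $Q$ be distributions with finite supports $\mathcal X$ and $\mathcal Y$, and let $k\in\{0,1,2,\dots\}\cup\{\infty\}$. The surprisal $X_P$ is the random variable $-\log P(x)$ with $x\sim P$.

\subsection{Deterministic Conversion}

Let $W_f(P)$ be the image of $P$ under a map $f$, and let $F(Q,Q'):=\sum_y\sqrt{Q(y)Q'(y)}$. We define
\begin{equation}
F_k^{\cD}(P\to Q):=\sup F(W_f(P),Q\times R).
\end{equation}
The supremum runs over finite sets $\mathcal J$, distributions $R$ on $\mathcal J$, and maps $f:\mathcal X\to\mathcal Y\times\mathcal J$ with $|f^{-1}(z)|\le2^k$ for all $z$. We call $R$ the residue. For $k=\infty$ the residue can be erased too, which does not lower the fidelity. Hence $F_\infty^{\cD}$ is the quantity $F^{\cD}$ of \cite{KH17}.

\subsection{LOCC Conversion}

Let $|\psi_P\rangle:=\sum_x\sqrt{P(x)}|x\rangle|x\rangle$. In an LOCC protocol, Alice and Bob take finitely many turns to apply local instruments and announce the outcomes, and they finish with local channels. Every operation may depend on the earlier messages. We define
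\begin{equation}
F_k^{\cL}(P\to Q):=\sup_\Gamma\ \langle\psi_Q|\,\Gamma(|\psi_P\rangle\langle\psi_P|)\,|\psi_Q\rangle^{1/2},
\end{equation}
where $\Gamma$ runs over protocols with finitely many, and at most $2^k$, possible transcripts. This includes every protocol that exchanges at most $k$ bits in total. Shared randomness would not help, since the squared fidelity is linear in $\Gamma$. By \cite{Nie99,VJN00}, $F_\infty^{\cL}$ is the maximum fidelity $F^{\mathcal M}$ of majorization conversions; see \cite[Section V-A]{KH17}.

\begin{prp}\label{DL}
$F_k^{\cD}(P\to Q)\le F_k^{\cL}(P\to Q)$.
\end{prp}

\pf{Proof}
We use the standard erasure by a Fourier measurement. Let $K\le2^k$ be the largest size of a fibre of $f$. Give the points of each fibre distinct labels $e(x)\in\mathbb Z_K$. Both parties apply the isometry $|x\rangle\mapsto|f(x)\rangle|e(x)\rangle$. Alice measures her label in the Fourier basis and sends the outcome $m$. The state becomes $\sum_z|z\rangle|z\rangle|\beta_{z,m}\rangle$, where Bob holds $\beta_{z,m}$ and $\|\beta_{z,m}\|^2=W_f(P)(z)$. By a unitary controlled on $z$, Bob turns $\beta_{z,m}$ into $\|\beta_{z,m}\|\,|0\rangle$. They now share $\psi_{W_f(P)}$, whose overlap with $\psi_Q\otimes\psi_R$ is $F(W_f(P),Q\times R)$. Discarding the $\mathcal J$ registers does not lower the fidelity.
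\done

In particular, all our direct results need only one message, from Alice to Bob.

\subsection{Finite-Length Bounds}

\begin{thm}\label{oneshot}
For all $P,Q,k$ and all real $t\ge0$,
\begin{align}
F_k^{\cD}(P\to Q)&\ge\Lambda_{[t+1,\,k-1]}(X_P,X_Q)-2^{2-t/4}\qquad\text{if }k\ge t+2,\label{direct}\\
F_k^{\cL}(P\to Q)&\le\Lambda_{[-t,\,k+t]}(X_P,X_Q)+2^{2-t/4}.\label{converse}
\end{align}
\end{thm}

We put $u:=t/2$. In each part, the errors will add up to $(2+\sqrt2)2^{-u/2}\le2^{2-t/4}$.

\subsubsection{Direct Part}
\mbox{}\par
\noindent{\it Sketch of proof of (\ref{direct}):}\quad
We first realize $J$ approximately as the surprisal of a residue. A coupling of surprisals then defines a random assignment of inputs to outputs. The lower end of the window makes the inputs light enough for the output weights to concentrate. The upper end makes them heavy enough to keep the fibres small.

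\noindent{\it Detailed proof of (\ref{direct}):}\quad
By (F2), it suffices to consider bounded $J$. Let $\nu_j:=\Pr[\lfloor J\rfloor=j]$. For each $j$ with $\nu_j>0$, let $R$ have $N_j:=\lceil\nu_j2^{j+u}\rceil$ points of weight $\nu_j/N_j$. We couple $X_R$ with $J$ by setting $X_R=\log(N_j/\nu_j)$ when $\lfloor J\rfloor=j$. If $\nu_j\ge2^{-j-u}$, this value lies in $[j+u,j+u+1]$. Hence
\[
\Pr[|X_R-u-J|>1]\le\sum_{j\ge0}2^{-j-u}=2^{1-u}.
\]
With $Q':=Q\times R$, Lemma~\ref{stab} and (\ref{affine}) give
\begin{equation}
G_{[2u+1,k-1]}(X_P,X_Q+J)\le G_{[u,k-u]}(X_P,X_{Q'})+\sqrt2\,2^{-u/2}.
\label{d1}
\end{equation}

Fix $X'$ with $u\le X_P-X'\le k-u$. Independently for each $x$, draw a value from the conditional law of $X'$ given $X_P=-\log P(x)$. If some points $z$ have this value of $-\log Q'(z)$, assign $x$ to one of them uniformly at random. Otherwise leave $x$ unassigned. Whenever $x$ is assigned to $z$,
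\begin{equation}
2^{u-k}Q'(z)\le P(x)\le2^{-u}Q'(z).
\label{sizes}
\end{equation}
Let $w(z)$ be the total weight assigned to $z$, and let $\bar w(z):=\E w(z)$. Since $\bar w$ is constant on the level sets of $Q'$,
\[
\sum_z\sqrt{\bar w(z)Q'(z)}=\cF(X',X_{Q'}).
\]
By independence and (\ref{sizes}), the variance of $w(z)$ is at most $2^{-u}Q'(z)\bar w(z)$. For $\bar w(z)>0$, we therefore have
\[
\E\big|\sqrt{w(z)}-\sqrt{\bar w(z)}\big|\le\frac{\E|w(z)-\bar w(z)|}{\sqrt{\bar w(z)}}\le2^{-u/2}\sqrt{Q'(z)}.
\]
Thus some assignment satisfies $\sum_z\sqrt{w(z)Q'(z)}\ge\cF(X',X_{Q'})-2^{-u/2}$. Fix it.

If more than $2^k$ inputs are assigned to $z$, then $w(z)\ge2^uQ'(z)$ by (\ref{sizes}), so $\sqrt{w(z)Q'(z)}\le2^{-u/2}w(z)$. Cancelling all assignments to such points loses at most $2^{-u/2}$. Finally, send every unassigned $x$ to $(y_0,j_x)$, where $y_0\in\mathcal Y$ is fixed and the $j_x$ are distinct new symbols with $R(j_x)=0$. The resulting map is at most $2^k$-to-one. Hence $F_k^{\cD}(P\to Q)\ge\cF(X',X_{Q'})-2\cdot2^{-u/2}$. Together with (\ref{d1}), this proves (\ref{direct}).
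\done

\subsubsection{Converse Part}
\mbox{}\par
\noindent{\it Sketch of proof of (\ref{converse}):}\quad
We purify the protocol and couple the initial surprisal with the final one. Two exponential moments confine their difference to the window. The discarded systems supply $J$.

\noindent{\it Detailed proof of (\ref{converse}):}\quad
Let each party keep the environments of all its operations. Each transcript $m$ then leads to an unnormalized vector $\psi_m$, with probability $p_m=\|\psi_m\|^2$. We omit transcripts with $p_m=0$. Let $p_m\lambda_m(i)$ be the squared Schmidt coefficients of $\psi_m$, in decreasing order.

Put $\rho:=\sum_xP(x)|x\rangle\langle x|$. We claim that
\begin{equation}
\rho=\sum_m\sum_{i:\lambda_m(i)>0}p_m\lambda_m(i)|e_{m,i}\rangle\langle e_{m,i}|,
\label{decomp}
\end{equation}
where $\{e_{m,i}\}_i$ is orthonormal for each $m$. This is the reduction of \cite{LP01,HL04}, and we recall why it holds. In one step of the protocol, the reduced operator of the party who does not act is the sum of its unnormalized reduced operators after the various outcomes. Every positive operator with the same non-zero eigenvalues inherits such a decomposition, through an isometry between the supports. Since the two reduced operators of a vector have the same non-zero eigenvalues, induction over the steps gives (\ref{decomp}).

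In the manner of Nussbaum and Szko\l a \cite{NS09}, define
\[
\pi(m,i,x):=p_m\lambda_m(i)|\langle e_{m,i}|x\rangle|^2.
\]
Its marginals are $p_m\lambda_m(i)$ and $P(x)$. Under $\pi$, let $X_P=-\log P(x)$ and $X'=-\log\lambda_m(i)$. Bessel's inequality gives
\[
\E\,2^{X'-X_P}=\sum_{m,x}p_mP(x)\sum_i|\langle e_{m,i}|x\rangle|^2\le1.
\]
Each term of (\ref{decomp}) is at most $\rho$, so $p_m\lambda_m(i)\langle e_{m,i}|\rho^{-1}|e_{m,i}\rangle\le1$. Hence
\[
\E\,2^{X_P-X'}=\sum_{m,i}p_m\lambda_m(i)^2\langle e_{m,i}|\rho^{-1}|e_{m,i}\rangle\le\sum_{m,i}\lambda_m(i)\le2^k.
\]
By Markov's inequality,
\begin{equation}
\Pr\big[X_P-X'\notin[-u,k+u]\big]\le2^{1-u}.
\label{window}
\end{equation}

The fidelity $F$ of the protocol satisfies $F^2=\sum_ma_m^2$, where $a_m:=\|(\langle\psi_Q|\otimes I)\psi_m\|$. Assume $F>0$ and put $r_m:=a_m^2/F^2$. Choose unit vectors $\eta_m$ on the environments with $a_m=\langle\psi_Q\otimes\eta_m|\psi_m\rangle$. Let $R_m$ be the distribution of the squared Schmidt coefficients of $\eta_m$, and let $q_m$ be $Q\times R_m$ in decreasing order. Von Neumann's trace inequality gives
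\begin{equation}
F=\sum_m\sqrt{r_m}\,a_m\le\sum_{m,i}\sqrt{p_m\lambda_m(i)\,r_mq_m(i)}.
\label{vN}
\end{equation}
Under the distribution $r_mq_m(i)$, the variable $-\log q_m(i)$ has the law of $X_Q+J$. Here $J\ge0$ is independent of $X_Q$, and its law is the mixture of the laws of the $X_{R_m}$ with weights $r_m$.

Call $(m,i)$ close if $\lambda_m(i)$ and $q_m(i)$ are positive and their logarithms differ by at most $u$. Every other pair satisfies $\sqrt{\lambda_m(i)q_m(i)}\le2^{-u/2}(\lambda_m(i)+q_m(i))$. These pairs contribute at most $2\cdot2^{-u/2}\sum_m\sqrt{p_mr_m}\le2\cdot2^{-u/2}$ to (\ref{vN}).

Under $\pi$, let $X'':=-\log q_m(i)$ on close pairs and $X'':=X'$ otherwise. Group the close pairs by the value of $q_m(i)$ and apply the Schwarz inequality in each group. This bounds their contribution by $\cF(X'',X_Q+J)$. By (\ref{window}), $X_P-X''\in[-t,k+t]$ outside an event of probability at most $2^{1-u}$. On that event, replace $X''$ by $X_P$. By (F2), this changes the fidelity by at most $\sqrt2\,2^{-u/2}$, and (\ref{converse}) follows.
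\done

\section{Conversions with a Budget: Asymptotic Setting}\label{sec:asym}

We call a sequence $\{P_n\}$ of distributions on finite sets {\it asymptotically normal}, with rate $H_P>0$ and variance $V_P\ge0$, if $(X_{P_n}-nH_P)/\sqrt n$ converges in law to $N(0,V_P)$. Examples are i.i.d.\ sources and irreducible finite Markov chains of positive entropy rate, by the respective central limit theorems. For two such sequences and $i\in\{\cD,\cL\}$, the maximum conversion number is
\begin{equation}
L_n^i(P,Q|\tau,k):=\sup\{L\in\N\mid F_k^i(P_n\to Q_L)\ge\tau\},\qquad\sup\emptyset:=0.
\end{equation}

\subsection{Asymptotic Expansion Formula}

Put $V_*:=V_P$ if $V_P>0$, and $V_*:=V_QH_P/H_Q$ if $V_P=0$. Let $s_n:=\sqrt{nV_*}$. Throughout this section we assume the following.
\begin{itemize}
\item[(A)] The sequences $\{P_n\}$ and $\{Q_n\}$ are asymptotically normal, and $V_P+V_Q>0$. The budgets $k_n\in\N\cup\{\infty\}$ satisfy $k_n\to\infty$ and $k_n/s_n\to\gamma\in[0,\infty]$. If $\gamma=0$, both sequences are i.i.d.
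\end{itemize}
All statements and proofs remain valid when $n$ runs through a subsequence.

\begin{thm}\label{main}
Assume (A). Let $0<\tau<1$ and $i\in\{\cD,\cL\}$, and write $L_n=L_n^i(P,Q|\tau,k_n)$.

(a) Let $V_P>0$ and $C=H_PV_Q/(H_QV_P)$. If $\tau<T(C,\gamma)$, which always holds when $C\le1$ or $\gamma=\infty$, then
\begin{equation}
L_n=\frac{H_P}{H_Q}n+\frac{\sqrt{V_P}}{H_Q}Z_{C,\gamma}^{-1}(1-\tau^2)\sqrt n+o(\sqrt n).
\label{exp1}
\end{equation}
Otherwise, let $v_0\in(1,C]$ be the unique solution of $T(v_0,\gamma)=\tau$. Then
\begin{equation}
L_n=v_0\frac{V_P}{V_Q}n+o(n).
\label{exp2}
\end{equation}

(b) Let $V_P=0$. If $\tau^2<2\Phi(\gamma/2)-1$, let $\mu_0>-\gamma/2$ be the unique solution of $\Phi(\mu_0+\gamma)-\Phi(\mu_0)=\tau^2$. Then
\begin{equation}
L_n=\frac{H_P}{H_Q}n+\sqrt{\frac{H_PV_Q}{H_Q^3}}\,\mu_0\sqrt n+o(\sqrt n).
\label{exp3}
\end{equation}
Otherwise, with $v_0:=\big(\gamma/(2\Phi^{-1}(\frac{1+\tau^2}{2}))\big)^2\le1$,
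\begin{equation}
L_n=v_0\frac{H_P}{H_Q}n+o(n).
\label{exp4}
\end{equation}
\end{thm}

For i.i.d.\ sources and $k_n=\infty$, Theorem~\ref{form}(i) shows that (\ref{exp1}) and (\ref{exp3}) reduce to \cite[Theorem 13]{KH17}. At the other extreme, take i.i.d.\ sources with $V_P,V_Q>0$, and let $k_n\to\infty$ with $k_n=o(\sqrt n)$. Then (\ref{zero}) gives
\[
\lim_{n\to\infty}\frac{L_n}{n}=\min\left\{\frac{H_P}{H_Q},\ \Big(\frac{1+\sqrt{1-\tau^4}}{\tau^2}\Big)^2\frac{V_P}{V_Q}\right\}.
\]

The theorem follows from the next lemma, which is proved in the following subsection.

\begin{lem}\label{key}
Assume (A). Let $\ell_n\in\N$ satisfy $\ell_n/n\to r\in(0,\infty)$ and $\mu_n:=(\ell_nH_Q-nH_P)/s_n\to\mu\in[-\infty,\infty]$. Let $X\sim N(0,V_P/V_*)$ and $Y\sim N(0,v)$, where $v:=rV_Q/V_*$. Then, for $i\in\{\cD,\cL\}$,
\begin{equation}
\lim_{n\to\infty}F_{k_n}^i(P_n\to Q_{\ell_n})=\Theta_{X,Y}(\mu,\gamma).
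\label{limit}
\end{equation}
If instead $\ell_n/n\to\infty$, the limit is $0$.
\end{lem}

When $V_P>0$, the right side of (\ref{limit}) is $\Theta_v(\mu,\gamma)$. When $V_P=0$, (\ref{flat}) shows that
\begin{equation}
\Theta_{X,Y}(\mu,\gamma)^2=\sup_{m\ge\mu}\Big[\Phi\Big(\frac{m+\gamma}{\sqrt v}\Big)-\Phi\Big(\frac m{\sqrt v}\Big)\Big].
\label{flat2}
\end{equation}
For $\gamma>0$, the bracket increases up to $m=-\gamma/2$ and then decreases strictly to $0$. Its supremum over all $m$ is $2\Phi(\gamma/(2\sqrt v))-1$.

\pf{Proof of Theorem~\ref{main}}
Call $\ell$ feasible if $F_{k_n}^i(P_n\to Q_\ell)\ge\tau$.

We first prove (\ref{exp1}) and (\ref{exp3}). Let $\theta(\mu)$ be the right side of (\ref{limit}) for $r=H_P/H_Q$, so that $v=C$ in case (a) and $v=1$ in case (b). By Proposition~\ref{inverse} or (\ref{flat2}), the non-increasing function $\theta$ takes the value $\tau$ at exactly one point $\mu_0$. Let $\epsilon>0$. Integers $\ell_n$ with $\mu_n\to\mu_0-\epsilon$ are eventually feasible, since $\theta(\mu_0-\epsilon)>\tau$.

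Conversely, suppose that feasible $\ell_n$ with $\mu_n\ge\mu_0+\epsilon$ exist for infinitely many $n$. Pass to a subsequence along which $\ell_n/n\to r\in[H_P/H_Q,\infty]$ and $\mu_n\to\mu\in[\mu_0+\epsilon,\infty]$. If $r=H_P/H_Q$, the fidelity tends to $\theta(\mu)<\tau$. Otherwise $\mu=\infty$, and it tends to $0$. Both contradict feasibility. Hence $(L_nH_Q-nH_P)/s_n\to\mu_0$, as claimed.

For (\ref{exp2}) and (\ref{exp4}), put $r_0:=v_0V_*/V_Q\le H_P/H_Q$. By Proposition~\ref{inverse} or (\ref{flat2}), the value of (\ref{limit}) at $\mu=-\infty$ is larger than $\tau$ for $0<r<r_0$ and smaller than $\tau$ for $r>r_0$. If $0<r<r_0$, the integers $\lfloor rn\rfloor$ have $\mu=-\infty$, so they are eventually feasible. If feasible $\ell_n\ge(r_0+\epsilon)n$ existed infinitely often, a subsequence as above would have limiting fidelity below $\tau$, because (\ref{limit}) is largest at $\mu=-\infty$. Hence $L_n/n\to r_0$.
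\done

\subsection{Limit of Fidelity}

\pf{Proof of Lemma~\ref{key}}
We claim that there are couplings, and numbers $t_n\to\infty$ with $t_n=o(\min\{k_n,s_n\})$, such that
\begin{equation}
\Pr\big[|X_{P_n}-nH_P-s_nX|>t_n\big]\to0,\qquad
\Pr\big[|X_{Q_{\ell_n}}-\ell_nH_Q-s_nY|>t_n\big]\to0.
\label{couple}
\end{equation}
By convergence in law, the quantile couplings make both differences $o(s_n)$ in probability. This proves the claim when $\gamma>0$.

When $\gamma=0$, the sources are i.i.d., and a source of variance zero has a constant surprisal. For positive variance, the Berry--Esseen theorem says that the distribution function $B_n$ of the standardized surprisal satisfies $\sup|B_n-\Phi|=O(n^{-1/2})$. Hence $\sqrt n\,|B_n^{-1}-\Phi^{-1}|$ is bounded on compact subsets of $(0,1)$, and the first difference in (\ref{couple}) is bounded in probability. The same holds for the second, with $Y_n\sim N(0,\ell_nV_Q/s_n^2)$ in place of $Y$. Since $d(Y_n,Y)\to0$, we can arrange that $\Pr[Y_n\ne Y]\to0$. Thus every $t_n\to\infty$ satisfies (\ref{couple}), and the claim follows.

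Put $\delta_n:=t_n/s_n\to0$ and $\gamma_n:=k_n/s_n$. For large $n$ we have $t_n\ge1$ and $k_n\ge8t_n$. Apply Theorem~\ref{oneshot} with $t=t_n$, and note that $[t_n+1,k_n-1]\supset[2t_n,k_n-2t_n]$. Lemma~\ref{stab}, (\ref{couple}) and (\ref{affine}) then give
\begin{align*}
F_{k_n}^{\cD}(P_n\to Q_{\ell_n})&\ge\Lambda_{[4\delta_n,\gamma_n-4\delta_n]}(X,Y+\mu_n)-o(1)\\
&=\Theta_{X,Y}(\mu_n+4\delta_n,\gamma_n-8\delta_n)-o(1),\\
F_{k_n}^{\cL}(P_n\to Q_{\ell_n})&\le\Lambda_{[-3\delta_n,\gamma_n+3\delta_n]}(X,Y+\mu_n)+o(1)\\
&=\Theta_{X,Y}(\mu_n-3\delta_n,\gamma_n+6\delta_n)+o(1).
\end{align*}
Proposition~\ref{DL} and Lemma~\ref{cont} now yield (\ref{limit}). If $\ell_n/n\to\infty$, use (\ref{converse}) and (\ref{tail}) with $t=\sqrt n$ and $c=2nH_P$.
\done

\section{Application to Quantum Information Theory}\label{sec:quantum}

In this section, $\psi_P$ and $\psi_Q$ are fixed entangled states, not both maximally entangled. The sources are $P_n=P^n$ and $Q_n=Q^n$.

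\subsection{Communication Needed for the Rayleigh-Normal Rate}

\begin{cor}
Let $0<\tau<1$ and $k_n\to\infty$. Consider the statement
\begin{equation}
L_n^{\cL}(P,Q|\tau,k_n)=L_n^{\cL}(P,Q|\tau,\infty)+o(\sqrt n).
\label{noloss}
\end{equation}
If $V_P>0$ and $C\in\{0,1\}$, it is true. In every other case, it is true if and only if $k_n/\sqrt n\to\infty$.
\end{cor}

\pf{Proof}
By passing to subsequences, we may assume that $k_n/s_n\to\gamma$. If $\gamma=\infty$ or $C\in\{0,1\}$, apply Theorems~\ref{main} and \ref{form}(i). In the remaining cases, suppose that (\ref{noloss}) holds, and let $\ell_n$ be its left side. Then $\mu_n$ tends to the point $\mu$ with $\Theta_{X,Y}(\mu,\infty)=\tau$. Feasibility and Lemma~\ref{key} give $\Theta_{X,Y}(\mu,\gamma)\ge\tau$. This contradicts Proposition~\ref{strict} if $V_P>0$, and (\ref{flat2}) if $V_P=0$.
\done

Since $L_n^{\cL}$ increases with the budget, the necessity of $k_n/\sqrt n\to\infty$ also holds without the hypothesis $k_n\to\infty$. The LOCC cloning of a known, non-maximally entangled state \cite[Section V-B]{KH17} has $C=1$. Its optimal second-order rate is therefore attained with a number of bits that tends to infinity arbitrarily slowly.

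\subsection{Conversion with Vanishing Error}

The next corollary concerns the question of \cite{APS26} mentioned in the introduction.

\begin{cor}
Let $V_Q>0$ and $k_n\to\infty$. The supremum of the rates $r\ge0$ for which $F_{k_n}^{\cL}(P^n\to Q^{\lfloor rn\rfloor})\to1$ equals $H_P/H_Q$ if $k_n/\sqrt n\to\infty$. Otherwise it equals $\min\{H_P/H_Q,V_P/V_Q\}$.
\end{cor}

\pf{Proof}
Apply Lemma~\ref{key} along subsequences on which $k_n/s_n\to\gamma$. For $r>H_P/H_Q$ the limit is $0$. For $0<r<H_P/H_Q$ we have $\mu=-\infty$. By Proposition~\ref{inverse} and (\ref{flat2}), the limit is then $1$ exactly when $\gamma=\infty$ or $rV_Q\le V_P$.
\done

\subsection{Communication Cost of Entanglement Dilution}

Let $K_n(\tau)$ be the least $k$ such that $F_k^{\cL}(U_2^m\to Q^n)\ge\tau$ for some $m$, where $U_2$ is the uniform distribution on two points. This is the communication needed to prepare $\psi_Q^{\otimes n}$ from any number of EPR pairs.

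\begin{thm}
If $V_Q>0$ and $0<\tau<1$, then
\[
K_n(\tau)=2\sqrt{nV_Q}\,\Phi^{-1}\Big(\frac{1+\tau^2}{2}\Big)+O(\log n).
\]
\end{thm}

\pf{Proof}
The surprisal of $U_2^m$ is the constant $m$. By (\ref{flat}), $\sup_m\Lambda_{\cI}(m,X_{Q^n})^2$ is the largest probability that $X_{Q^n}$ gives to a closed interval of length $|\cI|$. By the Berry--Esseen theorem, this equals $2\Phi(|\cI|/(2\sqrt{nV_Q}))-1+O(n^{-1/2})$, uniformly in $\cI$. Theorem~\ref{oneshot} with $t=2\log n$ and Proposition~\ref{DL} therefore give
\[
\sup_mF_k^{\cL}(U_2^m\to Q^n)^2=2\Phi\Big(\frac{k}{2\sqrt{nV_Q}}\Big)-1+O\Big(\frac{\log n}{\sqrt n}\Big)
\]
uniformly in $k$. (For $k<t+2$ the lower estimate is trivial.) Since $\phi>0$, solving for $k$ proves the claim.
\done

\section{Conclusion}\label{sec:conclusion}

Under assumption (A), we have determined how a budget for erasure or communication changes the theorem of Kumagai and Hayashi. A single function governs deterministic maps, one-way LOCC and two-way LOCC. With an unlimited budget it reduces to the Rayleigh-normal distribution, whose validity is thereby extended to asymptotically normal sources.

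Three questions remain. For $0<C<1$ and finite $\gamma$, we have not found a closed form for the concave maximization. For fidelities at or above the threshold, we have determined only the first-order term. Finally, Theorem~\ref{main} does not cover bounded budgets, for which the result of \cite{APS26} at zero communication suggests that the lattice structure of the surprisals matters.

\appendix

\subsection{Proof of Lemmas: Stability and Continuity}\label{app:cont}

\pf{Proof of Lemma~\ref{stab}}
Let $X-X'\in\cI$, and join this coupling with that of $(X,\tilde X)$. Fix $i_0\in\cI$. Put $\tilde X':=X'$ if $|X-\tilde X|\le d_1$, and $\tilde X':=\tilde X-i_0$ otherwise. Then $\tilde X-\tilde X'$ is within $d_1$ of $\cI$, and $d(X',\tilde X')\le\epsilon_1$.

Put $\hat Y:=\tilde Y$ if $|Y-\tilde Y|\le d_2$, and $\hat Y:=Y$ otherwise. Then $d(\hat Y,\tilde Y)\le\epsilon_2$. The conditional law of $\hat Y$ given $Y$, redefined as the identity on a null set, is a kernel that moves every point by at most $d_2$. Apply it to $\tilde X'$ to obtain $X''$. Then $\tilde X-X''\in\cI'$, and (F1) and (F2) give
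\[
\cF(X',Y)-\sqrt{\epsilon_1}\le\cF(\tilde X',Y)\le\cF(X'',\hat Y)\le\cF(X'',\tilde Y)+\sqrt{\epsilon_2}.
\]
For $\Lambda$, apply this to $Y+J$ and $\tilde Y+J$, with $J$ independent of $(Y,\tilde Y)$.
\done

\pf{Proof of Lemma~\ref{cont}}
Write $\Theta=\Theta_{X,Y}$, and define $\Theta(\pm\infty,\gamma)$ as monotone limits. By (\ref{tail}), $\Theta(\mu,\gamma)\to0$ as $\mu\to\infty$, uniformly in $\gamma$.

Translations and dilations of a density are continuous in total variation. By (\ref{affine}), a change of $\mu$ can be viewed as a translation of either $X$ or $Y$. Lemma~\ref{stab} with $d_1=d_2=0$ thus shows that $\Theta(\cdot,\gamma)$ is continuous on $[-\infty,\infty]$ for each $\gamma$. Now let $(\mu_n,\gamma_n)\to(\mu,\gamma)$ with $\mu<\infty$. We may assume that all $\mu_n$ are finite.

\noindent{\it Case $0<\gamma<\infty$:}\quad
By (\ref{affine}) and Lemma~\ref{stab},
\[
|\Theta(\mu_n,\gamma_n)-\Theta(c\mu_n,c\gamma_n)|\le\sqrt{d(X,cX)}+\sqrt{d(Y,cY)}.
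\]
Take $c=\gamma/\gamma_n\to1$ and use the continuity of $\Theta(\cdot,\gamma)$.

\noindent{\it Case $\gamma=\infty$:}\quad
For finite $\gamma'$ and large $n$, we have $\Theta(\mu_n,\gamma')\le\Theta(\mu_n,\gamma_n)\le\Theta(\mu_n,\infty)$. So it suffices to show that $\sup_{\gamma'<\infty}\Theta(\mu,\gamma')=\Theta(\mu,\infty)$. For finite $\mu$, replace $X'$ by $\max\{X',X-\gamma'\}$ and use (F2). For $\mu=-\infty$, exchange the two suprema.

\noindent{\it Case $\gamma=0$, and attainment:}\quad
For $\gamma=0$, the lower bound follows from $\Theta(\mu_n,\gamma_n)\ge\Theta(\mu_n,0)$. We prove the upper bound for every finite $\gamma$.

Take $(X_n',J_n)$ within $1/n$ of the optimum, and a subsequence that realizes $\limsup\Theta(\mu_n,\gamma_n)$. Along a further subsequence, $(X,X_n')$ converges in law to a pair $(X,X')$ with $X-X'\in[0,\gamma]$, and $\mu_n+J_n$ converges in law on $[-\infty,\infty]$ to some $M\ge\mu$. With $M$ independent of $Y$, (F4) gives $\limsup\Theta(\mu_n,\gamma_n)\le\cF(X',Y+M)$.

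Since $X'$ is finite, moving the mass of $M$ at $\pm\infty$ to a finite point above $\mu$ does not lower this fidelity. If $\mu$ is finite, $(X',M-\mu)$ is then admissible. This proves the upper bound, and a constant sequence $(\mu_n,\gamma_n)$ gives attainment. If $\mu=-\infty$, replace $M$ by $\max\{M,-c\}$, let $c\to\infty$, and use (F2).
\done

\subsection{Proof of Theorem: The Explicit Form}\label{app:form}

From now on, $X\sim N(0,1)$ and $Y\sim N(0,v)$. We call $(X',J)$ admissible if $X-X'\in[0,\gamma]$ and $J\ge0$ is independent of $Y$.

\pf{Proof of Theorem~\ref{form}(i)}
Let $v=0$. The variable $\mu+J$ can have any law on $[\mu,\infty)$, and $\cF(X',\mu+J)^2\le\Pr[X'\ge\mu]\le1-\Phi(\mu)$. Equality holds when $X'=X$ and $\mu+J$ has the law of $X$ given $X\ge\mu$. Hence $Z_{0,\gamma}=\Phi=Z_0$.

Let $v=1$. For $\mu\le0$, the choice $X'=X$, $J=-\mu$ gives fidelity $1$. For $\mu>0$, (F3) with $g(y)=e^{-\mu y/2}$ bounds the squared fidelity by $e^{-\mu^2/4}$, and $X'=X$, $J=0$ attains this value. This agrees with $Z_1$ as given in \cite[Theorem 7]{KH17}.

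Let $\gamma=\infty$ and $v\notin\{0,1\}$. We use the following result \cite[Lemmas 2--4 and the proof of Theorem 7]{KH17}. There is a continuously differentiable distribution function $A_{\mu,v}\ge\Phi$ with
\[
\theta:=\int\sqrt{A_{\mu,v}'\,\phi_{\mu,v}}=\sqrt{1-Z_v(\mu)}.
\]
It equals $\Phi$ on a half-line $S$, on which $\phi/\phi_{\mu,v}$ is strictly decreasing. Outside $S$, its density is a positive constant multiple of $\phi_{\mu,v}$. The half-line extends to $+\infty$ if $v>1$ and to $-\infty$ if $v<1$.

The function $g:=(A_{\mu,v}'/\phi_{\mu,v})^{1/2}$ is therefore non-increasing and non-constant. Hence $h(j):=\E g(Y+\mu+j)$ is strictly decreasing for $j\ge0$, and $h(0)=\theta$. The laws $\Phi$ and $A_{\mu,v}$ agree on $S$, and $g$ is constant outside $S$. Thus $\E[1/g(X')]\le\E[1/g(X)]=\int A_{\mu,v}'/g=\theta$. By (F3), every admissible pair satisfies
\begin{equation}
\cF(X',Y+\mu+J)^2\le\theta\,\E h(J)\le\theta^2.
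\label{cert}
\end{equation}
The choice $X'\sim A_{\mu,v}$, $J=0$ attains $\theta$.
\done

\pf{Proof of Theorem~\ref{form}(ii)}
We construct a candidate and then prove (\ref{cert}) for it. The candidate is a taut string between the two bounds in (\ref{tube}). For finite majorization problems, solutions of this kind appear in \cite{VJN00,MMLBB26}.

\noindent{\it The equation (\ref{root}):}\quad
Put $r_0(y):=\phi(y)/\phi_{\mu,v}(y)$ and $r_1(y):=\phi(y+\gamma)/\phi_{\mu,v}(y)$. Since $v>1$, their logarithms are concave parabolas, with vertices at
\[
y_0=-\frac{\mu}{v-1},\qquad y_1=-\gamma-\frac{\mu+\gamma}{v-1}.
\]
The maximum of $r_0$ is $\lambda^*$. The maximum of $r_1$ is $\sqrt v\,e^{(\mu+\gamma)^2/(2(v-1))}$, which is at least $\lambda^*$ because $\mu\ge-\gamma/2$. So $a$ and $b$ exist, and
\[
a+\gamma\le y_1+\gamma\le y_0\le b.
\]
Let $\Delta(\lambda)$ be the left side of (\ref{root}) minus the right side. It is continuous and tends to $1$ as $\lambda\to0$. Also $\Delta(\lambda^*)\le0$, since $\phi\le\lambda^*\phi_{\mu,v}$ and $\Phi(a+\gamma)\ge\Phi(a)$. For $\lambda<\lambda^*$, the equations defining $a$ and $b$ give $\Delta'(\lambda)=\Phi_{\mu,v}(a)-\Phi_{\mu,v}(b)<0$. Hence $\Delta$ has exactly one zero.

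\noindent{\it The candidate:}\quad
Define $g>0$ by $g^2=r_1$ on $(-\infty,a]$, $g^2=\lambda$ on $[a,b]$, and $g^2=r_0$ on $[b,\infty)$. By (\ref{root}), $g^2\phi_{\mu,v}$ is a probability density. Its distribution function $A$ equals $\Phi(\cdot+\gamma)$ to the left of $a$ and $\Phi$ to the right of $b$.

On $[a,b]$, the functions $A-\Phi$ and $\Phi(\cdot+\gamma)-A$ have derivatives $(\lambda-r_0)\phi_{\mu,v}$ and $(r_1-\lambda)\phi_{\mu,v}$. Each derivative can change sign there only from positive to negative. Both functions are non-negative at $a$ and at $b$, hence on all of $[a,b]$. Thus $A$ satisfies (\ref{tube}). With $J=0$ its fidelity is $\theta:=\int g\,\phi_{\mu,v}$, which is the right side of (\ref{explicit}).

\noindent{\it The source factor in (F3):}\quad
The function $g$ is non-decreasing on $(-\infty,b]$ and non-increasing on $[a,\infty)$. Since $a+\gamma\le b$, its minimum on $[x-\gamma,x]$ is $g(x-\gamma)$ if $x<a+\gamma$, and $g(x)$ otherwise. Every admissible $X'$ therefore satisfies
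\begin{equation}
\E\frac1{g(X')}\le\int_{-\infty}^a\frac{\phi(y+\gamma)}{g(y)}dy+\frac{\Phi(b)-\Phi(a+\gamma)}{\sqrt\lambda}+\int_b^\infty\frac{\phi(y)}{g(y)}dy=\theta.
\label{source}
\end{equation}

\noindent{\it The target factor in (F3):}\quad
We first show that $g(\mu+u)\le g(\mu-u)$ for $u\ge0$. Put $\tilde r_0(y):=\sup_{z\ge y}r_0(z)$ and $\tilde r_1(y):=\sup_{z\le y}r_1(z)$, so that $g^2=\min\{\lambda,\tilde r_0,\tilde r_1\}$. For $u\ge0$ and $u':=\max\{u,\gamma-u\}$, we have
\[
r_0(\mu+u)=\frac{\phi(\mu+u)}{\phi_{0,v}(u)}\le\frac{\phi(\mu+\gamma-u')}{\phi_{0,v}(u')}=r_1(\mu-u').
\]
Indeed, if $u\ge\gamma/2$, the denominators agree and $|\mu+\gamma-u|\le\mu+u$. If $u<\gamma/2$, the numerators agree and $u'>u$. Since $u'\ge u$, taking suprema gives $\tilde r_0(\mu+u)\le\tilde r_1(\mu-u)$. Also $\tilde r_0(\mu+u)\le\tilde r_0(\mu-u)$, and the inequality for $g$ follows.

Consequently, $h(j):=\E g(Y+\mu+j)$ satisfies
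\[
h'(0)=\frac1v\int_0^\infty u\,\big(g(\mu+u)-g(\mu-u)\big)\phi_{0,v}(u)\,du\le0.
\]
The function $g$ is log-concave, and convolution preserves log-concavity \cite{Pre73}. So $h$ is log-concave, and hence non-increasing on $[0,\infty)$. It is also real-analytic and positive, and it vanishes at $\pm\infty$. Therefore it is strictly decreasing on $[0,\infty)$. Since $h(0)=\theta$, (F3) and (\ref{source}) give (\ref{cert}). This proves (\ref{explicit}).

Finally, let $\mu=-\gamma/2$. Then $r_0(\mu+u)=r_1(\mu-u)$ for all real $u$, so $g$ is symmetric about $\mu$. Hence
\begin{equation}
h(j)<h(0)=\theta\qquad\text{for all real }j\ne0,
\label{sym}
\end{equation}
and (\ref{cert}) holds for $J$ of either sign. Thus $\Theta_v(\mu',\gamma)\le\theta$ for every $\mu'\in\R$. Monotonicity gives equality for $\mu'\le-\gamma/2$.
\done

\subsection{Proof of Propositions: Strict Loss and Invertibility}\label{app:prop}

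\pf{Proof of Proposition~\ref{strict}}
We have $Z_{v,\gamma}\ge Z_{v,\infty}=Z_v$. Suppose that equality holds at $\mu$, and take an optimal pair $(X',J)$ from Lemma~\ref{cont}. With $g$ and $h$ as in the proof of Theorem~\ref{form}(i), equality holds throughout (\ref{cert}). This forces $J=0$ and then, by (F3), $X'\sim A_{\mu,v}$.

But $A_{\mu,v}$ violates the upper constraint in (\ref{tube}). For $v>1$, its left tail is a multiple of $\Phi_{\mu,v}(x)$, which exceeds $\Phi(x+\gamma)$ as $x\to-\infty$. For $v<1$, its right tail is a multiple of $1-\Phi_{\mu,v}(x)$, which falls below $1-\Phi(x+\gamma)$ as $x\to\infty$. This proves the strict inequality.

For $v<1$, write $X=Y+M$ with $M\sim N(0,1-v)$ independent of $Y$. Take $X'=X$, and let $\mu+J$ have the law of $M$ given $M\ge\mu$. By (F1), the squared fidelity is at least $\Pr[M\ge\mu]$, which gives the second claim.
\done

\pf{Proof of Proposition~\ref{inverse}}
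\mbox{}\par
\noindent{\it The threshold:}\quad
For $v<1$, Proposition~\ref{strict} gives $T=1$. For $v=1$ or $\gamma=\infty$, use Theorem~\ref{form}(i) and the fact that $Z_v$ is a distribution function \cite[Proposition 10]{KH17}. Continuity in $v>0$ follows from Lemma~\ref{stab} with $d_1=d_2=0$.

Let $1<v<v'$ and $\gamma<\infty$. Take $g$, $h$ and $\theta=T(v,\gamma)$ as in (\ref{sym}), and let $N\sim N(0,v'-v)$. By (F3) and (\ref{source}),
\[
T(v',\gamma)^2\le\theta\,\sup_{j\in\R}\E h(j+N).
\]
The function $j\mapsto\E h(j+N)$ is continuous, vanishes at infinity, and is everywhere smaller than $\theta$. Hence $T(v',\gamma)<\theta$. By continuity, the strict decrease extends to $[1,\infty)$.

\noindent{\it The inverse:}\quad
By Lemma~\ref{cont}, a solution of $\Theta_v(\mu,\gamma)=\tau$ exists. For $v\in\{0,1\}$, uniqueness is clear from the explicit forms. In the other cases of Theorem~\ref{form}, a solution satisfies $\mu>-\gamma/2$, and (\ref{cert}) gives $\Theta_v(\mu+j,\gamma)^2\le\theta h(j)<\theta^2$ for $j>0$. So the solution is unique.

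It remains to treat $0<v<1$ and $\gamma<\infty$. Put $E(\mu):=-2\ln\Theta_v(\mu,\gamma)$. By Proposition~\ref{strict}, $0<E(\mu)<\infty$. We show that $E$ is strictly increasing.

Let $\KL(\cdot\|\cdot)$ be the relative entropy, in nats, between the laws of two variables. Put $\KL(U):=\KL(U\|X)$, and let $\KL(B|M)$ be the average relative entropy of the conditional law of $B$ given $M$ with respect to $N(0,1)$. We claim that
\begin{equation}
E(\mu)=\inf\big\{\KL(U)+\KL(B|M)\ \big|\ M\ge\mu,\ \ 0\le U-\sqrt v\,B-M\le\gamma\big\},
\label{entropic}
\end{equation}
where $(U,B,M)$ runs over jointly distributed real variables. We use the identity \cite{EH14}
\begin{equation}
-2\ln\cF(X',Y')=\inf_S\big[\KL(S\|X')+\KL(S\|Y')\big].
\label{var}
\end{equation}

Given a triple in (\ref{entropic}), put $S:=\sqrt v\,B+M$. Obtain $X'$ by applying to $X$ the conditional law of $S$ given $U$, chosen to move every point downward by at most $\gamma$. Let $J$ have the law of $M-\mu$. Data processing gives $\KL(S\|X')\le\KL(U)$ and $\KL(S\|Y+\mu+J)\le\KL(B|M)$. This proves ``$\le$'' in (\ref{entropic}).

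Conversely, take an admissible $(X',J)$, put $Y':=Y+\mu+J$, and take $S$ for which the bracket in (\ref{var}) is finite. Given $S$, draw $U$ from the law of $X$ given $X'=S$. Draw $(B,M)$ from the law of $(Y/\sqrt v,\mu+J)$ given $Y'=S$. The constraints in (\ref{entropic}) hold by absolute continuity. Data processing and the chain rule give $\KL(U)\le\KL(S\|X')$ and $\KL(B|M)\le\KL(S\|Y')$. This proves (\ref{entropic}).

Next, let $c,s>0$ with $c^2+s^2=1$. The Shannon--Stam inequality \cite{DCT91} states that $\mathsf h(cU+sU_0)\ge c^2\mathsf h(U)+s^2\mathsf h(U_0)$ for independent $U,U_0$ with finite variances and finite differential entropies $\mathsf h$. Finiteness of $\KL(U)$ and $\KL(U_0)$ guarantees these hypotheses. Since $\KL(U)=\frac12\ln(2\pi)+\frac12\E U^2-\mathsf h(U)$, we obtain
\begin{equation}
\KL(cU+sU_0)\le c^2\KL(U)+s^2\KL(U_0)\qquad\text{if }\E U_0=0.
\label{stam}
\end{equation}

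Let $B_0\sim N(0,1)$, and independently let $M_0$ have the law $N(0,1-v)$ conditioned on $[-\kappa,\kappa]$. Put $U_0:=\sqrt v\,B_0+M_0$, so that $\E U_0=0$. By data processing,
\[
\KL(U_0)\le-\ln\big(2\Phi(\kappa/\sqrt{1-v})-1\big).
\]
We can thus fix $\kappa$ so large that $\KL(U_0)<E(\mu)$.

Let $(U,B,M)$ satisfy the constraints in (\ref{entropic}) and be independent of $(B_0,M_0)$. Then the triple
\[
(cU+sU_0,\ cB+sB_0,\ cM+sM_0)
\]
satisfies them with $c\mu-s\kappa$ in place of $\mu$. By convexity of the relative entropy and by (\ref{stam}) applied conditionally,
\[
\KL(cB+sB_0\,|\,cM+sM_0)\le\KL(cB+sB_0\,|\,M,M_0)\le c^2\KL(B|M).
\]
Adding (\ref{stam}) and taking the infimum, we obtain
\[
E(c\mu-s\kappa)\le c^2E(\mu)+s^2\KL(U_0)<E(\mu).
\]
For any $\mu'<\mu$, a small enough $s>0$ has $\mu'\le c\mu-s\kappa$. Since $E$ is non-decreasing, $E(\mu')<E(\mu)$.
\done

\begin{thebibliography}{99}

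\bibitem{AW12}
Y. Altu\u{g} and A. B. Wagner, ``Source and channel simulation using arbitrary randomness,'' {\it IEEE Trans. Inform. Theory}, {\bf 58(3)}, 1345, (2012).

\bibitem{APS26}
J. Ao, A. Philip and A. Streltsov, ``Entanglement entropy is not all you need: Asymptotic conversion without communication,'' arXiv:2612.36987, (2026).

\bibitem{CTK18}
C. T. Chubb, M. Tomamichel and K. Korzekwa, ``Beyond the thermodynamic limit: finite-size corrections to state interconversion rates,'' {\it Quantum}, {\bf 2}, 108, (2018).

\bibitem{CTK19}
C. T. Chubb, M. Tomamichel and K. Korzekwa, ``Moderate deviation analysis of majorization-based resource interconversion,'' {\it Phys. Rev. A}, {\bf 99}, 032332, (2019).

\bibitem{CH19}
M. Coudron and A. W. Harrow, ``Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion,'' arXiv:1902.07699, (2019).

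\bibitem{DCT91}
A. Dembo, T. M. Cover and J. A. Thomas, ``Information theoretic inequalities,'' {\it IEEE Trans. Inform. Theory}, {\bf 37(6)}, 1501, (1991).

\bibitem{EH14}
T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' {\it IEEE Trans. Inform. Theory}, {\bf 60(7)}, 3797, (2014).

\bibitem{FL05}
B. Fortescue and H.-K. Lo, ``Inefficiency and classical communication bounds for conversion between partially entangled pure bipartite states,'' arXiv:quant-ph/0411200, (2004).

\bibitem{GC24}
I. George and E. Chitambar, ``Reexamination of quantum state transformations with zero communication,'' {\it Phys. Rev. A}, {\bf 109}, 062418, (2024).

\bibitem{HL04}
A. W. Harrow and H.-K. Lo, ``A tight lower bound on the classical communication cost of entanglement dilution,'' {\it IEEE Trans. Inform. Theory}, {\bf 50(2)}, 319, (2004).

\bibitem{HW16}
M. Hayashi and S. Watanabe, ``Uniform random number generation from Markov chains: Non-asymptotic and asymptotic analyses,'' {\it IEEE Trans. Inform. Theory}, {\bf 62(4)}, 1795, (2016).

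\bibitem{HW03}
P. Hayden and A. Winter, ``Communication cost of entanglement transformations,'' {\it Phys. Rev. A}, {\bf 67}, 012326, (2003).

\bibitem{IKH15}
K. Ito, W. Kumagai and M. Hayashi, ``Asymptotic compatibility between LOCC conversion and recovery,'' arXiv:1504.02967, (2015).

\bibitem{JWO17}
Y. Jiao, E. Wakakuwa and T. Ogawa, ``Asymptotic convertibility of entanglement: A general approach to entanglement concentration and dilution,'' arXiv:1701.09050, (2017).

\bibitem{KH17}
W. Kumagai and M. Hayashi, ``Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions,'' {\it IEEE Trans. Inform. Theory}, {\bf 63(3)}, 1829, (2017); arXiv:1306.4166.

\bibitem{KH17b}
W. Kumagai and M. Hayashi, ``Random number conversion and LOCC conversion via restricted storage,'' arXiv:1401.3781, (2014).

\bibitem{LCRTK24}
P. Lipka-Bartosik, C. T. Chubb, J. M. Renes, M. Tomamichel and K. Korzekwa, ``Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics,'' {\it PRX Quantum}, {\bf 5}, 020335, (2024).

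\bibitem{LP99}
H.-K. Lo and S. Popescu, ``Classical communication cost of entanglement manipulation: Is entanglement an interconvertible resource?,'' {\it Phys. Rev. Lett.}, {\bf 83}, 1459, (1999).

\bibitem{LP01}
H.-K. Lo and S. Popescu, ``Concentrating entanglement by local actions: Beyond mean values,'' {\it Phys. Rev. A}, {\bf 63}, 022301, (2001).

\bibitem{MMLBB26}
F. Meroi, C. Massri, M. Losada, G. Bellomo and G. M. Bosyk, ``Optimal approximate quantum conversion from a taut-string principle in majorization-based resource theories,'' arXiv:2610.28015, (2026).

\bibitem{Nie99}
M. A. Nielsen, ``Conditions for a class of entanglement transformations,'' {\it Phys. Rev. Lett.}, {\bf 83}, 436, (1999).

\bibitem{NS09}
M. Nussbaum and A. Szko\l a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' {\it Ann. Statist.}, {\bf 37(2)}, 1040, (2009).

\bibitem{Pre73}
A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' {\it Acta Sci. Math. (Szeged)}, {\bf 34}, 335, (1973).

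\bibitem{VJN00}
G. Vidal, D. Jonathan and M. A. Nielsen, ``Approximate transformations and robust manipulation of bipartite pure-state entanglement,'' {\it Phys. Rev. A}, {\bf 62}, 012304, (2000).

\end{thebibliography}
\end{document}
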